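# Diffusivity estimation for parabolic SPDEs from the residuals of the log-linear model for realized volatilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log realized volatilities of a parabolic SPDE, computed from $n$ time increments at $m$ spatial points, approximately follow a linear regression model. Its coefficients do not separate the diffusivity from the volatility. We show that the residuals do, if and only if $m/n^{4/9}\to\infty$. The minimax rate for estimating the diffusivity from realized volatilities is $\min\{m^{9/2}n^{-2},m^{1/2},n^{3/4}\}$, with no restriction on the growth of $m$. For $m=o(n/\log n)$ we approximate the log realized volatilities in total variation by a Gaussian regression with explicitly correlated errors. In this range we obtain feasible central limit theorems and prove that least squares and a residual likelihood estimator are efficient among all functions of the realized volatilities.

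## 1 Introduction

Realized volatilities are a main tool for calibrating parabolic SPDEs from discrete data, see Bibinger and Trabs (2020), Cialenco and Huang (2020) and Chong (2020). Bibinger and Bossert (2022) regress their logarithms on the spatial coordinate and obtain explicit estimators of two parameters. Bossert (2023) extends this to several space dimensions. We ask what the *residuals* of this regression reveal about the equation.

Consider, for $(t,y)\in\mathbb R_+\times[0,1]$ and with Dirichlet boundary conditions,

$$dX_t(y)=\big(\theta_2\partial_y^2+\theta_1\partial_y+\theta_0\big)X_t(y)\,dt+\sigma\,dB_t(y).\tag{1}$$

The curvature is $\kappa=\theta_1/\theta_2$ and the normalized volatility is $\sigma_0^2=\sigma^2/\sqrt{\theta_2}$. As in Bibinger and Bossert (2022), $B$ is cylindrical in $L^2(e^{\kappa y}dy)$. With $\phi_k(y)=\sqrt2\sin(\pi ky)$ and independent Brownian motions $W^k$, this means

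$$X_t(y)=e^{-\kappa y/2}\sum_{k\ge1}x_k(t)\phi_k(y),\qquad dx_k=-\lambda_kx_k\,dt+\sigma\,dW^k,$$

where $\lambda_k=\pi^2k^2\theta_2+\mu$ and $\mu=\theta_1^2/(4\theta_2)-\theta_0$. Put $\alpha=\log(\sigma_0^2/\sqrt\pi)$ and $\tau=\log\theta_2$.

**Assumption 1.** The solution is stationary. The parameter $\vartheta=(\kappa,\alpha,\tau,\mu)$ ranges over a product $\Theta$ of non-degenerate compact intervals on which $\lambda_1>0$. The interval for $\tau$ is denoted by $T$.

**Assumption 2.** For a fixed $\delta\in(0,1/2)$, the spatial points are $y_j=\delta+(j-1)h\le1-\delta$, $j=1,\dots,m$. As $n\to\infty$, we have $m\to\infty$ and $mh\to1-2\delta$.

Our only data are

$$Y_j=\log\frac{\mathrm{RV}_n(y_j)}{\sqrt n},\qquad \mathrm{RV}_n(y)=\sum_{i=1}^n\big(X_{i/n}(y)-X_{(i-1)/n}(y)\big)^2.\tag{2}$$

We write $\mathbb P_\vartheta$ for the law of $Y=(Y_1,\dots,Y_m)$. Bibinger and Bossert (2022) treat $m=O(n^\rho)$ with $\rho<1/2$. They write $Y_j$ as $\alpha-\kappa y_j$ plus i.i.d. normal errors and remainders which do not affect the limit law of least squares. The diffusivity $\theta_2$ does not appear separately in this model.

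Known ways to separate $\theta_2$ from $\sigma^2$ use more than (2). Kaino and Uchida (2021) approximate coordinate processes. Hildebrandt and Trabs (2021) use double increments in space and time. They attain the rate $\min\{m^{3/2},n^{3/4}\}$, which is optimal for the complete grid data, up to a logarithm if $m=o(\sqrt n)$. They also prove that one spatial point identifies only $\sigma_0^2e^{-\kappa y}$.

We show that (2) suffices to estimate $\theta_2$, and hence $\theta_1$ and $\sigma^2$, exactly when $m/n^{4/9}\to\infty$. This threshold lies inside the regime in which the regression errors are usually treated as independent. For $m\ge n^{3/2}$, the realized volatilities even attain the optimal rate of the complete data. To our knowledge, neither estimators of the unknown $\theta_2$ with unknown $\sigma^2$, nor lower bounds specific to the data (2), were available in this model.

Section 2 gives the Gaussian approximation and the threshold. Section 3 contains the estimators and their optimality. Section 4 compares asymptotic variances. The proofs are in Section 5.

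## 2 Spatial correlation in the log-linear model

For $k\in\mathbb Z$ and $u\in\mathbb R$, define

$$\begin{gathered}H(t,u)=\frac14\int_0^{|t|}s^{-1/2}e^{-u^2/(4s)}\,ds,\\ \gamma_k(u)=H(k+1,u)-2H(k,u)+H(k-1,u),\qquad c(u)=2\sum_{k\in\mathbb Z}\gamma_k(u)^2.\end{gathered}\tag{3}$$

Then $c_0:=c(0)\approx2.357$ is the constant $\Gamma\pi$ of Bibinger and Bossert (2022). The grid enters through the ratio

$$r=r(\tau)=h\sqrt{n/\theta_2}.$$

Let $C_\tau=(c(r(j-l)))_{j,l\le m}$, and let $\mathbb G_\vartheta$ be the law of $Y$ in the Gaussian regression

$$Y_j=\alpha-\kappa y_j+n^{-1/2}\varepsilon_j,\qquad\varepsilon\sim\mathcal N(0,C_\tau).\tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\sup_{\vartheta\in\Theta}d_{TV}(\mathbb P_\vartheta,\mathbb G_\vartheta)=O\Big(\sqrt{m\log n/n}\Big).$$

For $m=o(n/\log n)$, every limit law and every bound for a bounded risk thus transfers from (4) to the realized volatilities.

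We shall prove that $c(u)\sim\frac34u^{-4}$ as $u\to\infty$. The next example recalls when such small correlations can be detected.

**Example 1.** Let $R$ be a sequence of symmetric matrices with operator norm tending to zero and $\frac12\operatorname{tr}R^2\to s^2$. Expanding determinant and inverse shows that the log-likelihood ratio of $\mathcal N(0,I+R)$ with respect to $x\sim\mathcal N(0,I)$ is

$$\tfrac12(x^\top Rx-\operatorname{tr}R)-\tfrac12s^2+o_P(1).$$

The first term tends to $\mathcal N(0,s^2)$ by Lyapunov's theorem. The total variation distance therefore tends to $2\Phi(s/2)-1$.

On a sparse grid, neighbouring errors in (4) have correlation of order $m^4/n^2$. So $s^2$ is of order $m^9/n^4$. Let $\mathbb G^0_\vartheta$ be the law (4) with independent $\mathcal N(0,c_0)$ errors, and let $\zeta$ be Riemann's zeta function.

**Theorem 2.** *Under Assumptions 1 and 2, let $m/n^{4/9}\to a\in[0,\infty]$ and put*

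$$\beta=\frac{3\sqrt{\zeta(8)}}{4c_0(1-2\delta)^4}\,a^{9/2}.$$

*Then $d_{TV}(\mathbb P_\vartheta,\mathbb G^0_\vartheta)\to2\Phi(\beta\theta_2^2/2)-1$. If $a<\infty$ and $(\kappa,\alpha,\mu)$ is fixed, the experiments $(\mathbb P_\vartheta)_{\tau\in T}$ converge weakly to one observation from $\mathcal N(\beta\theta_2^2,1)$.*

The log-linear model with independent errors is therefore valid in total variation if and only if $m=o(n^{4/9})$.

## 3 Diffusivity estimation and efficiency of least squares

Let $(\hat\kappa,\hat\alpha)$ be the ordinary least squares estimator of Bibinger and Bossert (2022). Its rescaled residuals are $\hat\varepsilon_j=\sqrt n\,(Y_j-\hat\alpha+\hat\kappa y_j)$. We estimate $\tau$ by

$$\hat\tau\in\operatorname*{arg\,max}_{t\in T}L(t;\hat\varepsilon),\qquad L(t;x)=-\tfrac12\log\det C_t-\tfrac12x^\top C_t^{-1}x.\tag{5}$$

The asymptotic variances involve $f_r(\omega)=\sum_{j\in\mathbb Z}c(rj)e^{ij\omega}$ through

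$$v(r)=f_r(0),\qquad J(r)=\frac{r^2}{16\pi}\int_{-\pi}^\pi\big(\partial_r\log f_r(\omega)\big)^2d\omega .$$

Both functions are positive and continuous. With $\bar c=\int_{\mathbb R}c(u)\,du$, we have

$$v(r)\to c_0,\quad J(r)\sim\frac{9\zeta(8)}{4c_0^2\,r^8}\quad(r\to\infty);\qquad v(r)\sim\frac{\bar c}r,\quad J(r)\to\frac18\quad(r\to0).\tag{6}$$

**Theorem 3.** *Under Assumptions 1 and 2, let $m=o(n/\log n)$ and let $\vartheta$ be an interior point.*

*(i) We have*

$$\sqrt{\frac{nm}{v(r)}}\begin{pmatrix}\hat\kappa-\kappa\\ \hat\alpha-\alpha\end{pmatrix}\xrightarrow{d}\mathcal N(0,S_\delta),\qquad S_\delta=\frac1{(1-2\delta)^2}\begin{pmatrix}12&6\\6&4(1-\delta+\delta^2)\end{pmatrix}.$$

*(ii) If also $m/n^{4/9}\to\infty$, then $\sqrt{mJ(r)}\,(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,1)$. This holds jointly with (i), with independent limits.*

*(iii) In both statements, $r$ may be replaced by $r(\hat\tau)$. In both, the estimators are locally asymptotically minimax among all functions of $Y$, for every bounded, continuous, bowl-shaped loss.*

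That least squares can remain efficient under stationary errors is a classical phenomenon (Grenander and Rosenblatt 1957). Here the error spectrum changes with $n$, and the comparison includes all nonlinear estimators.

For $n^{4/9}\ll m\ll\sqrt n$ there is also a closed-form estimator. In (4), the lag-one autocovariance of the residuals equals $c(r)+O_P(m^{-1/2})$, and $\sqrt m\,c(r)\to\infty$. Hence

$$\frac{4h^4n^2}{3m}\sum_{j=1}^{m-1}\hat\varepsilon_j\hat\varepsilon_{j+1}\xrightarrow{P}\theta_2^2 .$$

Very dense grids are outside the scope of Theorem 1 and need a separate estimator. For $m\gg\sqrt n$, let $(\tilde\kappa,\tilde\alpha)$ be the least squares estimator based on every $\lfloor m/\sqrt n\rfloor$-th point. Define

$$\begin{gathered}\eta_j=e^{Y_j-\tilde\alpha+\tilde\kappa y_j},\qquad Q_n=\frac n{2(m-1)}\sum_{j=2}^m(\eta_j-\eta_{j-1})^2,\\ \tilde\tau\in\operatorname*{arg\,min}_{t\in T}\big|c_0-c(r(t))-Q_n\big|.\end{gathered}\tag{7}$$

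Set $\tau^*=\hat\tau$ if $m\le n^{3/4}$, and $\tau^*=\tilde\tau$ otherwise.

**Theorem 4.** *Under Assumptions 1 and 2, let*

$$\varrho_n=\min\{m^{9/2}n^{-2},\ m^{1/2},\ n^{3/4}\}.$$

*Then $\varrho_n(\tau^*-\tau)$ is bounded in probability, uniformly over $\Theta$. Conversely, there is $b_0>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\tau}\ \sup_{\vartheta\in\Theta}\ \mathbb P_\vartheta\Big(|\check\tau-\tau|\ge\frac{b_0}{1\vee\varrho_n}\Big)\ge\frac14,$$

*where the infimum is over all measurable functions of $Y$. In particular, $\theta_2$ can be estimated uniformly consistently from the realized volatilities if and only if $m/n^{4/9}\to\infty$.*

The rate $n^{3/4}$ cannot be improved for $\theta_2$, however fine the grid. The curvature behaves differently.

**Proposition 5.** *Under Assumption 1, fix any $n\ge1$. The path $(\mathrm{RV}_n(y))_{y\in[\delta,1-\delta]}$ determines $\kappa$ and $\sigma^2/\theta_2$ almost surely.*

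Thus the Gaussian approximation must fail for sufficiently dense grids. We do not determine the optimal rate for $\kappa$, or the optimal constant for $\theta_2$, when $m\gtrsim n/\log n$.

## 4 Comparison of asymptotic variances

Theorems 3 and 4, together with (6), give the following optimal asymptotic variances.

| Grid | Variance for $\kappa$, times $(1-2\delta)^2/12$ | Variance for $\log\theta_2$ |
|---|---|---|
| $m=O(n^{4/9})$ | $c_0/(nm)$ | no consistent estimator |
| $n^{4/9}\ll m\ll n^{1/2}$ | $c_0/(nm)$ | $\dfrac{4c_0^2(1-2\delta)^8}{9\zeta(8)\,\theta_2^4}\,\dfrac{n^4}{m^9}$ |
| $m\asymp n^{1/2}$ | $v(r)/(nm)$ | $1/(mJ(r))$ |
| $n^{1/2}\ll m\ll n/\log n$ | $\dfrac{\bar c\,\sqrt{\theta_2}}{(1-2\delta)\,n^{3/2}}$ | $8/m$ |

Since $v(r)>c_0$, the confidence intervals of Bibinger and Bossert (2022) have the nominal asymptotic level exactly when $m=o(\sqrt n)$. For instance, $n=10^4$, $h=0.01$ and $\theta_2=1$ give $r=1$. As $\gamma_0(1)\approx0.354$, we get $v(1)\ge c_0+4\gamma_0(1)^2>1.2\,c_0$. Replacing $c_0$ by $v(r(\hat\tau))$ gives valid intervals for all $m=o(n/\log n)$, with no further data.

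## 5 Proofs of the theorems

### 5.1 Preliminaries

The symbols $\lesssim$ and $\asymp$ hide constants which are uniform in $\Theta$ and in large $n$. For symmetric matrices they refer to the positive semidefinite order. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, and $\circ$ for the entrywise product. Fourier transforms are $\hat f(\xi)=\int f(u)e^{-iu\xi}du$. Let $\bar r=r\wedge1$, and note that $h/\bar r\to0$.

Put $q=e^{-r}$ and $\Omega=(q^{|j-l|})_{j,l\le m}$. Define $W_q$ by $(W_qw)_1=w_1$ and $(W_qw)_j=(w_j-qw_{j-1})/\sqrt{1-q^2}$. Then $W_q\Omega W_q^\top=I$, so that

$$w^\top\Omega^{-1}w\lesssim|w|^2+\bar r^{-1}\sum_{j\ge2}(w_j-w_{j-1})^2.\tag{8}$$

For symmetric matrices $A$ and even functions $f$, set

$$\|A\|_\Omega=\|\Omega^{-1/2}A\Omega^{-1/2}\|,\qquad[f]=\sup_\xi\tfrac12(1+\xi^2)|\hat f(\xi)|.$$

The transform of $e^{-|u|}$ is $2/(1+\xi^2)$. This gives $\Omega/2\preceq\Omega\circ\Omega\preceq2\Omega$ and

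$$\|(f(r(j-l)))_{j,l}\|_\Omega\le[f],\qquad[fg]\le2[f][g],\qquad\|A\circ B\|_\Omega\le2\|A\|_\Omega\|B\|_\Omega.\tag{9}$$

For the last inequality, let $a=\|A\|_\Omega$ and $b=\|B\|_\Omega$, and apply Schur's product theorem to

$$(a\Omega+A)\circ(b\Omega\pm B)+(a\Omega-A)\circ(b\Omega\mp B).$$

If $A\asymp B\asymp\Omega$, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}\big(\mathcal N(0,A)\,|\,\mathcal N(0,B)\big)\asymp\|\Omega^{-1/2}(A-B)\Omega^{-1/2}\|_2^2\le m\|A-B\|_\Omega^2.\tag{10}$$

Write $f^{[p]}(u)=\partial_t^pf(e^{-t/2}u)|_{t=0}$. Then $\partial_\tau^pC_\tau=(c^{[p]}(r(j-l)))_{j,l}$.

**Lemma 6.** *Let $\nu=(4-\sqrt2)\sqrt\pi$ and $0\le p\le3$.*

*(a) $[\gamma_k^{[p]}]\lesssim(1+|k|)^{-1}$, $[c^{[p]}]<\infty$, and $\hat c(\xi)\asymp(1+\xi^2)^{-1}$.*

*(b) As $\xi\to\infty$, $\xi^2\hat c(\xi)\to2\nu$ and $\xi^2\widehat{c^{[1]}}(\xi)\to-\nu$.*

*(c) $|c^{[p]}(u)|\lesssim(1+|u|)^{-4}$. As $u\to\infty$, $u^4c(u)\to\frac34$ and $u^4c^{[1]}(u)\to\frac32$.*

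*Proof.* Transforming (3) gives

$$\hat\gamma_0(\xi)=\sqrt\pi\,\frac{1-e^{-\xi^2}}{\xi^2},\qquad\hat\gamma_k(\xi)=-\frac{\sqrt\pi}2\,e^{-(|k|-1)\xi^2}\frac{(1-e^{-\xi^2})^2}{\xi^2}\quad(k\ne0).$$

The operation $f\mapsto f^{[1]}$ acts on transforms as $\frac12(1+\xi\partial_\xi)$. This yields the first bound in (a). The second follows from (9) and Leibniz' rule. Each $\hat\gamma_k$ has constant sign, so $\hat c\ge\pi^{-1}\hat\gamma_0*\hat\gamma_0\gtrsim(1+\xi^2)^{-1}$.

For (b), suppose $[f]<\infty$ and $\xi^2\hat f(\xi)\to a$. Dominated convergence in

$$\widehat{f^2}(\xi)=\frac1\pi\int_{-\infty}^{\xi/2}\hat f(x)\hat f(\xi-x)\,dx$$

gives $\xi^2\widehat{f^2}(\xi)\to2af(0)$. For $f=\gamma_k$, the limit $a$ equals $\sqrt\pi$ if $k=0$, equals $-\sqrt\pi/2$ if $|k|=1$, and vanishes otherwise. Since $\gamma_0(0)=1$ and $\gamma_1(0)=(\sqrt2-2)/2$, summation gives the first limit. The functions $t\mapsto\xi^2e^{t/2}\hat c(e^{t/2}\xi)$ therefore tend to $2\nu e^{-t/2}$. By (a) their second derivatives are locally uniformly bounded, so their first derivatives converge too.

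For (c), use $H(t,u)=uH(t/u^2,1)$ for $u>0$ to write

$$\gamma_k(u)=u^{-3}\int_{-1}^1(1-|s|)\,\psi\Big(\frac{k+s}{u^2}\Big)ds,\qquad\psi(t)=\frac14|t|^{-3/2}\Big(\frac1{4|t|}-\frac12\Big)e^{-1/(4|t|)}.$$

The function $\psi$ is smooth on $\mathbb R$ and is $O(|t|^{-3/2})$. Riemann sums give

$$u^4c(u)\to2\int_{\mathbb R}\psi^2=4\int_0^\infty w\big(w-\tfrac12\big)^2e^{-2w}dw=\frac34 .$$

The same representation holds for $\gamma_k^{[p]}$ with $(\frac32+t\partial_t)^p\psi$ in place of $\psi$. This gives the bounds. The last limit follows by differentiating $u^4c(e^{-t/2}u)\to\frac34e^{2t}$, as in (b). ∎

In particular, $C_t\asymp\Omega$ uniformly in $t\in T$.

Now define the normalized increment vectors

$$Z_j=(\pi n)^{1/4}\sigma_0^{-1}e^{\kappa y_j/2}\big(X_{i/n}(y_j)-X_{(i-1)/n}(y_j)\big)_{i\le n}\in\mathbb R^n,$$

and put $V_j=(|Z_j|^2-n)/\sqrt n$. Then

$$Y_j=\alpha-\kappa y_j+\log(1+V_j/\sqrt n).\tag{11}$$

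The covariance matrix $\Sigma$ of $Z=(Z_1,\dots,Z_m)$ depends only on $(\tau,\mu)$. Let $M$ be the tridiagonal $n\times n$ matrix with $2$ on the diagonal and $-1$ next to it.

**Lemma 7.** *We have $\Omega\otimes M\lesssim\Sigma\lesssim\Omega\otimes I$ and $\pm\partial_\tau\Sigma\lesssim\Sigma$.*

*Proof.* The $k$-th mode contributes to $\Sigma$ the tensor product of $(\phi_k(y_j)\phi_k(y_l))_{j,l}$ with the Toeplitz matrix of the symbol

$$s_k(\omega)=\frac{\sqrt{\pi n\theta_2}}{\lambda_k}\,\frac{(1-\cos\omega)\sinh a_k}{\cosh a_k-\cos\omega},\qquad a_k=\lambda_k/n.$$

The second fraction lies between $(1-\cos\omega)\tanh(a_k/2)$ and $2\tanh(a_k/2)$. With $\ell=\sqrt{\theta_2/n}$, we have

$$\sqrt n\,\lambda_k^{-1}\tanh(a_k/2)\asymp\frac{\ell}{1+\ell^2\pi^2k^2}.$$

Moreover,

$$\sum_k\frac{\ell\,\big(\sum_jw_j\phi_k(y_j)\big)^2}{1+\ell^2\pi^2k^2}=\sup\Big\{\Big(\sum_jw_jf(y_j)\Big)^2:\ f\in H_0^1(0,1),\ \int(\ell^{-1}f^2+\ell f'^2)\le1\Big\}.$$

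With $H^1(\mathbb R)$ in place of $H_0^1(0,1)$, the supremum equals $w^\top\Omega w/2$. The two suprema are comparable. In one direction, extend by zero. In the other, multiply by a fixed $\chi\in C_c^\infty(0,1)$ which equals one on $[\delta,1-\delta]$. This proves the first claim.

For the second, use $\sinh a/(\cosh a-\cos\omega)=\sum_{l\in\mathbb Z}2a/(a^2+(\omega+2\pi l)^2)$ and $|\partial_\tau\lambda_k|\lesssim\lambda_k$. They give $|\partial_\tau s_k|\lesssim s_k$. ∎

**Lemma 8.** *We have $\mathbb EV_j=b(y_j)$, where $b$ and $\partial_\tau b$ are $O(n^{-1/2})$ in $C^1[\delta,1-\delta]$. Furthermore, $\|\operatorname{Cov}(V)-C_\tau\|_\Omega\lesssim\log n/n$.*

*Proof.* Let $p_s(x,y)=\sum_ke^{-\lambda_ks}\phi_k(x)\phi_k(y)$. The covariance $g_k(y_j,y_l)$ of entries of $Z_j$ and $Z_l$ at time lag $k$ is the second central difference in $k$ of

$$\tfrac12\sqrt{\pi n\theta_2}\int_0^{|k|/n}p_s(y_j,y_l)\,ds.$$

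Replacing $p_s$ by $P_s(x,y)=(4\pi\theta_2s)^{-1/2}e^{-(x-y)^2/(4\theta_2s)}$ gives exactly $\gamma_k(r(j-l))$. By the method of images,

$$d_s:=p_s-P_s=(e^{-\mu s}-1)P_s+e^{-\mu s}\Xi_s .$$

For $s\le1$ and $x,y\in\operatorname{supp}\chi$, the kernel $\Xi_s$ and each of its derivatives in $(s,x,y,\tau)$ are $O(s)$. The claim on the mean follows from

$$b(y)=n\sqrt{\pi\theta_2}\int_0^{1/n}d_s(y,y)\,ds.$$

We identify kernels with their matrices on the grid. For a smooth symmetric kernel $\Xi$, apply Fourier inversion to $\chi(x)\chi(y)\Xi(x,y)$. The Cauchy–Schwarz inequality gives

$$|w^\top\Xi w|\lesssim\|\Xi\|_{C^2}\int\frac{|\sum_jw_je^{i\xi y_j}|^2}{1+\xi^2}\,d\xi\lesssim\sqrt n\,\|\Xi\|_{C^2}\,w^\top\Omega w.$$

As a function of $(x-y)/\ell$, the kernel $P_s$ has transform $\ell^{-1}e^{-ns\xi^2}$. By (9),

$$\|P_s\|_\Omega+s\|\partial_sP_s\|_\Omega\lesssim\sqrt n\,\big(1+(ns)^{-1}\big).$$

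Hence $\|d_s\|_\Omega\lesssim n^{-1/2}$ for $s\le2/n$, and $\|\partial_sd_s\|_\Omega\lesssim\sqrt n$ for $1/n\le s\le1$. The first bound for $|k|\le1$, and the second for $2\le|k|<n$, yield $\|g_k-\gamma_k\|_\Omega\lesssim1/n$.

Finally, $\operatorname{Cov}(V)=2\sum_{|k|<n}(1-|k|/n)\,g_k\circ g_k$. By (9) and Lemma 6(a), its distance from $C_\tau$ is at most a constant times

$$\sum_{|k|<n}\frac1{n(1+|k|)}+\sum_{k\in\mathbb Z}\frac{1\wedge(|k|/n)}{(1+|k|)^2}\lesssim\frac{\log n}n.\qquad∎$$

### 5.2 Proof of Theorem 1

We use the HSI inequality of Ledoux, Nourdin and Peccati (2015, Theorem 2.2). Let $F$ be a centered random vector in $\mathbb R^m$. Suppose a random matrix $\mathcal T$ satisfies $\mathbb E[F\varphi(F)]=\mathbb E[\mathcal T\nabla\varphi(F)]$ for smooth test functions $\varphi$. If $\mathbb E\|\mathcal T-I\|_2^2\le S^2$, and the Fisher information of $F$ relative to $\mathcal N(0,I)$ is at most $\mathcal I$, then

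$$\mathrm{KL}\big(F\,|\,\mathcal N(0,I)\big)\le\tfrac12S^2\log(1+\mathcal I/S^2).\tag{12}$$

Their assumption of a smooth density is removed by Ornstein–Uhlenbeck smoothing, which preserves both bounds, and lower semicontinuity. We may assume $m\le n$.

*Step 1: the Stein kernel.* Write $Z_j=T_jz$ with $z\sim\mathcal N(0,I_{mn})$. Put $A_1=B_1=T_1$ and, for $j\ge2$,

$$A_j=\frac{T_j-qT_{j-1}}{\sqrt{1-q^2}},\qquad B_j=\frac{T_j+qT_{j-1}}{\sqrt{1+q^2}}.$$

Let $N_j=n^{-1/2}A_j^\top B_j$ and $S_j=N_j+N_j^\top$. The vector $F=W_{q^2}(V-\mathbb EV)$ has coordinates $F_j=z^\top N_jz-\operatorname{tr}N_j$. By Lemma 8, $\operatorname{Cov}(V)\asymp\Omega\circ\Omega$. Hence $\operatorname{Cov}(F)\asymp I$ and $\|S_j\|_2^2=2\operatorname{Var}F_j\lesssim1$.

Gaussian integration by parts gives the kernel $\mathcal T_{jl}=z^\top S_lN_jz$, with mean $\operatorname{Cov}(F)$. Lemma 7 gives $\|B_j\|\lesssim1$ and $\sum_jA_j^\top A_j\lesssim I$. Thus $\sum_jN_jN_j^\top\lesssim n^{-1}I$, and

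$$\sum_{j,l}\operatorname{Var}\mathcal T_{jl}\le2\sum_{j,l}\|S_lN_j\|_2^2=2\sum_l\operatorname{tr}\Big(S_l^2\sum_jN_jN_j^\top\Big)\lesssim\frac mn.$$

So we may take $S^2\asymp m/n$ in (12) for the standardized vector $\operatorname{Cov}(F)^{-1/2}F$.

*Step 2: the Fisher information.* We represent the score by a divergence, as in Nourdin and Nualart (2016). The vector field $\sqrt n\,Z_j/(2|Z_j|^2)$ in the $j$-th block changes only $V_j$, and at unit speed. Hence

$$\mathbb E\,\partial_j\varphi(V)=\mathbb E\Big[\varphi(V)\,\frac{\sqrt n}{2|Z_j|^2}\big(Z_j^\top(\Sigma^{-1}Z)_j-n+2\big)\Big].$$

Lemma 7 gives $\Sigma\gtrsim\bar rn^{-2}I\gtrsim n^{-3}I$. The weights therefore have $L^2$-norms bounded by a fixed power of $n$. The same holds for $\mathcal I$. By (12), the divergence of $V$ from $\mathcal N(\mathbb EV,\operatorname{Cov}V)$ is $O(m\log n/n)$.

By (8), (10) and Lemma 8, the divergence of this normal law from $\mathcal N(0,C)$, where $C=C_\tau$, is $O(m/n)$.

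*Step 3: the logarithm.* Let $\varepsilon\sim\mathcal N(0,C)$ and $U_j=\sqrt n\,(e^{\varepsilon_j/\sqrt n}-1)$. The logarithm of the Jacobian of this map has mean zero, so

$$\mathrm{KL}\big(U\,|\,\mathcal N(0,C)\big)=\tfrac12\operatorname{tr}\big(C^{-1}(\mathbb EUU^\top-C)\big).$$

Here

$$\mathbb EUU^\top=e^{c_0/n}\sum_{p\ge1}\frac{C^{\circ p}}{p!\,n^{p-1}}+n\big(e^{c_0/(2n)}-1\big)^2\mathbf 1\mathbf 1^\top .$$

By (9), $\|C^{\circ p}\|_\Omega\le K^p$ for a constant $K$. By (8), $\mathbf 1^\top C^{-1}\mathbf 1\lesssim m$. The divergence is thus $O(m/n)$.

Pinsker's inequality and the triangle inequality give $d_{TV}(V,U)\lesssim\sqrt{m\log n/n}$. The map (11) sends $V$ to $\mathbb P_\vartheta$ and $U$ to $\mathbb G_\vartheta$. ∎

### 5.3 Proof of Theorem 2

For $a<\infty$, Theorem 1 allows us to work with $\mathbb G_\vartheta$. By Lemma 6(c), $C_\tau/c_0=I+R$, where $R$ has zero diagonal and, uniformly in $j\ne l$,

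$$R_{jl}=(1+o(1))\,\frac{3\theta_2^2}{4c_0h^4n^2}\,|j-l|^{-4}.$$

Row sums show that $\|R\|\to0$, and $\frac12\|R\|_2^2\to\beta^2\theta_2^4$. Up to $o(1)$ in Hilbert–Schmidt norm, $R$ is $\theta_2^2$ times a matrix free of parameters. Example 1 gives both assertions.

For $a=\infty$, pass to subgrids with asymptotically $a'n^{4/9}$ points. This does not increase the total variation distance. Then let $a'\to\infty$. ∎

### 5.4 Proof of Theorem 3

By Theorem 1 we work in model (4). Estimates and rates below are uniform in $\Theta$. The limit laws hold along any sequence of parameters converging to an interior point. The limits (6) for $v$ follow from Lemma 6(c) and Riemann sums.

*Step 1: least squares.* Let $D$ be the design matrix with rows $(-y_j,1)$. Then $m(D^\top D)^{-1}\to S_\delta$. Write $v=v(r)$, so that $v\asymp1/\bar r$. Since $c\ge0$, we have $C\preceq vI$. We claim that

$$\frac v{f_r(\omega)}\le1+K\,\frac{\omega^2}{\bar r^2},\qquad|\omega|\le\pi.\tag{13}$$

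By Lemma 6(a) and Poisson summation, $f_r$ is comparable to

$$o_q(\omega)=\frac{1-q^2}{|1-qe^{i\omega}|^2}.$$

This proves (13) for $|\omega|\ge\bar r$. For $|\omega|\le\bar r$, use $f_r(\omega)\asymp v$ and $v-f_r(\omega)\le\omega^2\sum_jj^2c(rj)\lesssim\omega^2\bar r^{-3}$.

Let $x=Du$, and let $g\in C_c^\infty(\mathbb R)$ agree with $y\mapsto u_2-u_1y$ on $[\delta,1-\delta]$. Continue the grid to all $j\in\mathbb Z$. The Cauchy–Schwarz inequality in the spectral domain, (13) and Parseval's identity give

$$\begin{aligned}x^\top C^{-1}x&\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\sum_jg(y_j)e^{ij\omega}|^2}{f_r(\omega)}\,d\omega\\&\le\frac1v\Big(\sum_jg(y_j)^2+O\big(h/\bar r^2\big)\Big)=\frac{\int g^2+o(1)}{vh}.\end{aligned}$$

The integral of $g^2$ outside $[\delta,1-\delta]$ can be made arbitrarily small. Together with $C\preceq vI$, this gives

$$\frac vm\,D^\top C^{-1}D\to S_\delta^{-1}.\tag{14}$$

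By the Gauss–Markov theorem, the covariance matrix of $\sqrt n(\hat\kappa,\hat\alpha)$ lies between $(D^\top C^{-1}D)^{-1}$ and $v(D^\top D)^{-1}$. This proves (i). It also shows that ordinary and generalized least squares are asymptotically equivalent.

*Step 2: the information for $\tau$.* Put $\epsilon_n=1\wedge(h\sqrt n)^{-4}$ and $N_n=m\epsilon_n^2$, so that $N_n\asymp\min\{m^9/n^4,m\}$. Uniformly in $t\in T$,

$$\|\partial_t^pC_t\|_\Omega\lesssim\epsilon_n,\qquad p=1,2,3.\tag{15}$$

For $r\le1$ this is Lemma 6(a). For $r>1$ we have $\Omega\asymp I$, the diagonal of $\partial_t^pC_t$ vanishes, and Lemma 6(c) bounds the row sums.

Let $I_n=\frac12\operatorname{tr}\big((C_\tau^{-1}\partial_\tau C_\tau)^2\big)$, and let $\mathcal K(t)$ be the divergence of $\mathcal N(0,C_\tau)$ from $\mathcal N(0,C_t)$. We claim that, for each fixed $s_0>0$,

$$I_n\sim mJ(r)\asymp N_n,\qquad\inf_{|t-\tau|\ge s_0}\mathcal K(t)\gtrsim N_n.\tag{16}$$

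It suffices to consider subsequences along which $r\to r_0\in[0,\infty]$ and $t-\tau\to s\neq 0$.

If $r_0=\infty$, then $\|C_\tau-c_0I\|\to0$. Lemma 6(c) gives

$$I_n\sim\frac{9\zeta(8)}{4c_0^2}\,mr^{-8},$$

and Parseval's identity gives the same equivalent for $mJ(r)$. The first off-diagonal of $C_t-C_\tau$ is of exact order $r^{-4}$. The bound on $\mathcal K$ then follows from (10).

Now let $r_0<\infty$. Deleting the first row and column of $W_qC_tW_q^\top$ leaves the Toeplitz matrix with symbol $f_{r(t)}/o_q$. By Poisson summation, this symbol is a weighted mean of $\frac12(1+\xi^2)$ times the transform of $c(e^{-(t-\tau)/2}\,\cdot)$, over $\xi\in(\omega+2\pi\mathbb Z)/r$. It is therefore bounded above and away from zero, and its $t$-derivative is bounded.

If $r_0>0$, the symbol and its derivative converge uniformly to functions with summable Fourier coefficients. If $r_0=0$, Lemma 6(b) shows that for $\omega\ne0$ they converge to the constants $\nu e^{-s/2}$ and $-\frac\nu2e^{-s/2}$. The same statements hold at $t=\tau$ with $s=0$.

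The squared Hilbert–Schmidt norm of a Toeplitz matrix is at most $m$ times the mean square of its symbol. Passing to the limiting symbols thus changes the matrices by $o(\sqrt m)$ in that norm. The deleted row and column contribute $O(1)$.

Szegő's theorem says that normalized traces of products of Toeplitz matrices and their inverses converge to the mean of the corresponding function of the symbols. It applies to symbols with summable coefficients, the inverted ones being positive (Gray 2006, Chapter 5). It gives $I_n/m-J(r)\to0$, and $J(r)\to1/8$ if $r_0=0$.

For $r_0>0$, the tails in Lemma 6(c) show that $r\mapsto f_r$ is injective and that $\partial_rf_r\not\equiv0$. For $r_0=0$, the limits at $s$ and at $0$ are different constants. With (10), this proves (16), and also (6).

*Step 3: the likelihood.* Assume $N_n\to\infty$. We have $\hat\varepsilon=\varepsilon-\Pi\varepsilon$, where $\Pi$ is the orthogonal projection on the range of $D$. The matrix $C^{-1/2}\Pi C^{1/2}$ has rank two, and by Step 1 its squared Hilbert–Schmidt norm tends to two. Let $\bar L(t)=\mathbb EL(t;\varepsilon)$. For $p=1,2,3$, (15) yields

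$$\|\partial_t^p(L(t;\hat\varepsilon)-L(t;\varepsilon))\|_{L^2}\lesssim\epsilon_n,\qquad\|\partial_t^p(L(t;\varepsilon)-\bar L(t))\|_{L^2}\lesssim\sqrt{N_n}.\tag{17}$$

From $\bar L'(t)=\frac12\operatorname{tr}\big(\partial_t(C_t^{-1})(C_t-C_\tau)\big)$ we get $\bar L'(\tau)=0$, $\bar L''(\tau)=-I_n$ and $|\bar L'''|\lesssim N_n$. Integrating (17) over $t$ gives, uniformly in $t\in T$,

$$L(t;\hat\varepsilon)-L(\tau;\hat\varepsilon)=-\mathcal K(t)+O_P(\sqrt{N_n}),$$

$$L''(t;\hat\varepsilon)=-I_n+O(N_n|t-\tau|)+O_P(\sqrt{N_n}).$$

By (16), the first line shows that $\hat\tau$ is consistent. The second line, Taylor's formula and $L(\hat\tau;\hat\varepsilon)\ge L(\tau;\hat\varepsilon)$ then give

$$\hat\tau-\tau=O_P(N_n^{-1/2}),\tag{18}$$

also at boundary points of $T$. At interior points,

$$\sqrt{I_n}(\hat\tau-\tau)=G_n+o_P(1),\qquad G_n=L'(\tau;\varepsilon)/\sqrt{I_n}.$$

The variable $G_n$ is a centered quadratic form in $C^{-1/2}\varepsilon$. It has variance one, and its matrix has norm $O(m^{-1/2})$. Hence $G_n\to\mathcal N(0,1)$ in law. Removing from $C^{-1/2}\varepsilon$ the two directions that determine $(\hat\kappa,\hat\alpha)$ changes $G_n$ by $o_P(1)$. This gives asymptotic independence and proves (ii).

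*Step 4: efficiency.* Shift $(\kappa,\alpha)$ by $\sqrt{v/(nm)}\,u$ and $\tau$ by $s/\sqrt{I_n}$. In case (i), take $s=0$. With $x=\sqrt{v/m}\,Du$, (14), (15) and (17) show that the log-likelihood ratio is

$$x^\top C^{-1}\varepsilon-\tfrac12u^\top S_\delta^{-1}u+sG_n-\tfrac12s^2+o_P(1).$$

This is local asymptotic normality, and by Steps 1 and 3 our estimators attain the covariance of the limit experiment. The local asymptotic minimax theorem (van der Vaart 1998, Chapter 8) gives efficiency in (4). Theorem 1 transfers it to $\mathbb P_\vartheta$.

If $m/n^{4/9}\to\infty$, the plug-in of $\hat\tau$ is justified by (6) and (18). Along subsequences with $m=O(n^{4/9})$, we have $v(r(t))\to c_0$ uniformly on $T$. ∎

### 5.5 Proof of Theorem 4

*Step 1: the upper bound.* Along subsequences with bounded $\varrho_n$ there is nothing to prove. Otherwise, for $m\le n^{3/4}$, use (18) and Theorem 1.

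Let $m>n^{3/4}$, so that $r\to0$ and $mr\asymp\sqrt n$. For $j\ge2$, put

$$F_j=\frac{V_j-V_{j-1}-\mathbb E(V_j-V_{j-1})}{\sqrt r}=z^\top S_jz-\operatorname{tr}S_j.$$

Now $S_j$ is the symmetric part of $(nr)^{-1/2}(T_j-T_{j-1})^\top(T_j+T_{j-1})$. We have $\|\Omega\|\lesssim1/r$ and $|1-e^{i\omega}|^2o_q(\omega)\lesssim r$. Lemmas 7 and 8 therefore give $\operatorname{Cov}(F)\lesssim I$ and

$$\begin{gathered}\|T_j\|^2\lesssim1,\qquad\|T_j-T_{j-1}\|^2\lesssim r,\\ \sum_jT_j^\top T_j\lesssim r^{-1}I,\qquad\sum_j(T_j-T_{j-1})^\top(T_j-T_{j-1})\lesssim rI.\end{gathered}$$

Consequently $\sum_jS_j^2\lesssim(nr)^{-1}I$ and $\operatorname{tr}\sum_jS_j^2\lesssim m$. The Gaussian Poincaré inequality and Wick's formula yield

$$\begin{aligned}\operatorname{Var}\sum_jF_j^2&\le16\sum_{j,l}\mathbb E\big[F_jF_l\,z^\top S_jS_lz\big]\\&\lesssim\sum_{j,l}\Big((\operatorname{tr}S_jS_l)^2+\|S_jS_l\|_2^2\Big)\lesssim m+\frac m{nr}.\end{aligned}$$

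By Lemma 8, $\mathbb EF_j^2=2(c_0-c(r))/r+O(\log n/n)$. With $\iota_n=m^{-1/2}+n^{-3/4}$, we conclude that

$$\frac1{m-1}\sum_jF_j^2=\frac{2(c_0-c(r))}r+O_P(\iota_n).$$

Theorem 1 and Step 1 of Section 5.4, applied to the subgrid, show that $e_j:=\alpha-\tilde\alpha-(\kappa-\tilde\kappa)y_j$ is uniformly $O_P(n^{-3/4})$. Its increments are $O_P(hn^{-3/4})$. Since $\sqrt n\,\eta_j=\exp(e_j)(\sqrt n+V_j)$, the root mean square over $j$ of

$$\sqrt{n/r}\,(\eta_j-\eta_{j-1})-\exp(e_j)F_j$$

is $O_P(hn^{-1/4}r^{-1/2})=o_P(\iota_n)$. Fourier inversion and Lemma 6(b) give $c_0-c(u)\sim\nu u$ and $c^{[1]}(u)\sim\nu u/2$ as $u\downarrow0$. Hence

$$Q_n=c_0-c(r)+O_P(r\iota_n),$$

and $\partial_tc(r(t))\asymp r$ on $T$. By (7), $\tilde\tau-\tau=O_P(\iota_n)$.

*Step 2: a bound on the information for every $m$.* Fix $(\kappa,\alpha,\mu)$. We show that

$$d_{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\lesssim\sqrt m\,|\tau-\tau'|.\tag{19}$$

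We represent the score by a Gaussian divergence, following Gobet (2001) and Corcuera and Kohatsu-Higa (2011). The choice of the vector field is specific to realized volatilities.

Let $\dot Z=\frac12(\partial_\tau\Sigma)\Sigma^{-1}Z$. Lemma 7 gives $\operatorname{Cov}(\dot Z)\lesssim\Omega\otimes I$. For $g(Z)=\varphi(V)$, with $\varphi$ smooth and compactly supported, we have $\partial_\tau\mathbb Eg(Z)=\mathbb E[\nabla g(Z)^\top\dot Z]$. Define

$$\psi_j=\frac{Z_j^\top\dot Z_j}{Z_j^\top MZ_j}\,Z_j,\qquad\Psi=(M\psi_1,\dots,M\psi_m).$$

The $j$-th block of $\nabla g$ is parallel to $Z_j$, and $Z_j^\top M\psi_j=Z_j^\top\dot Z_j$. Thus $\nabla g^\top\dot Z=\nabla g^\top\Psi$.

For $n\ge3$, the field $\Psi$ lies in the Gaussian Sobolev space $W^{1,2}$. Indeed, it grows at most linearly, it is smooth outside subspaces of codimension $n$, and for fixed $n,m$ its derivative is $O(|Z|/\min_j|Z_j|)$.

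Let $Z'$ be an independent copy of $Z$. Denote by $\Psi'$, $\psi'_j$ and $\dot Z'$ the derivatives of $\Psi$, $\psi_j$ and $\dot Z$ in the direction $Z'$. Integration by parts and the $L^2$ bound for the divergence (Nualart 2006, Proposition 1.3.1) give

$$|\partial_\tau\mathbb Eg(Z)|^2\le\|\varphi\|_\infty^2\,\mathbb E\big[\Psi^\top\Sigma^{-1}\Psi+\Psi'^\top\Sigma^{-1}\Psi'\big].$$

We have $\Sigma^{-1}\lesssim\Omega^{-1}\otimes M^{-1}$ and $M\preceq4I$. By (8),

$$\Psi^\top\Sigma^{-1}\Psi\lesssim\sum_j|\psi_j|^2+\bar r^{-1}\sum_{j\ge2}|\psi_j-\psi_{j-1}|^2,\tag{20}$$

and likewise for $\Psi'$.

Say that a sequence $(U_j)$ has *size* $s$ if, for each fixed $p$, all large $n$ and all $j$,

$$\|U_j\|_{L^p}+\bar r^{-1/2}\|U_j-U_{j-1}\|_{L^p}\lesssim s.$$

By Hölder's inequality, sizes multiply. We determine the sizes of the factors in $\psi_j$ and $\psi_j'$.

- The blocks of $Z,\dot Z,Z',\dot Z'$ have covariance $\lesssim I$, and their increments in $j$ have covariance $\lesssim\bar rI$. So these sequences have size $\sqrt n$. Hence $Z_j^\top MZ_j$ and $Z_j'^\top MZ_j$ have size $n$.
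- Centered jointly Gaussian vectors $A,B\in\mathbb R^n$ satisfy $\operatorname{Var}(A^\top B)\le2n\|\operatorname{Cov}A\|\,\|\operatorname{Cov}B\|$. All moments of quadratic polynomials are comparable. So the centered versions of $Z_j^\top\dot Z_j$, $Z_j'^\top\dot Z_j$ and $Z_j^\top\dot Z'_j$ have size $\sqrt n$.
- The last two products have mean zero. The first has mean $\frac12\sqrt n\,\partial_\tau b(y_j)$, which has size one by Lemma 8.
- We have $\operatorname{Cov}(M^{1/2}Z_j)\gtrsim M^2$, and at least half of the eigenvalues of $M$ are at least two. So $Z_j^\top MZ_j$ stochastically dominates a fixed multiple of $\chi^2_{\lceil n/2\rceil}$. Using $|1/a-1/a'|=|a-a'|/(aa')$, its reciprocal has size $1/n$.

By the product rule, $\psi_j$ and $\psi_j'$ both have size one. The expectation of (20) and of its counterpart is therefore $O(m)$. Integrating over $\tau$ proves (19).

*Step 3: two further bounds.* For $m\le\sqrt n$, Theorem 1, (10) and (15) give

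$$d_{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\lesssim m^{9/2}n^{-2}|\tau-\tau'|+o(1).\tag{21}$$

The last bound is the complete-data bound of Hildebrandt and Trabs (2021). We include its short proof. Take $\vartheta$ interior and $\vartheta_t=(\kappa,\alpha+t/2,\tau+t,\mu e^t)$, which multiplies $\sigma^2$ and all $\lambda_k$ by $e^t$.

The sampled modes are independent stationary AR(1) processes. Their variances do not depend on $t$, and their coefficients are $e^{-a_k}$ with $a_k=\lambda_ke^t/n$. One transition has Fisher information

$$\frac{a_k^2e^{-2a_k}(1+e^{-2a_k})}{(1-e^{-2a_k})^2}\lesssim e^{-a_k}.$$

Summing over transitions and modes gives $O(n^{3/2})$. Since $\kappa$ is fixed, $Y$ is the same function of the modes for all $t$. Subadditivity of the squared Hellinger distance yields

$$d_{TV}(\mathbb P_\vartheta,\mathbb P_{\vartheta_t})\lesssim n^{3/4}|t|.\tag{22}$$

Use whichever of (19), (21) and (22) corresponds to the minimum in $\varrho_n$. For small $b_0$ we obtain two parameters whose $\tau$-coordinates differ by $2b_0/(1\vee\varrho_n)$ and whose laws have distance at most $1/2$ for large $n$. Le Cam's two-point argument gives the lower bound. ∎

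### 5.6 Proof of Proposition 5

Let $\Delta(y)=(X_{i/n}(y)-X_{(i-1)/n}(y))_{i\le n}$ and $a(y)=\sigma^2e^{-\kappa y}/(2\theta_2)$. At distinct times, the covariance of $X$ is smooth in both space variables. At equal times, it is $\frac12\sigma^2e^{-\kappa(x+y)/2}$ times the Green function of $\mu-\theta_2\partial_y^2$. Its first derivative thus has a downward jump of size $a(y)$ across the diagonal.

Baxter's (1956) theorem applies to centered Gaussian processes whose covariance is continuous with bounded second derivatives off the diagonal. It states that the dyadic quadratic variation converges almost surely to the integral of this jump. Apply it to linear combinations of the coordinates of $\Delta$, on dyadic subintervals of $[\delta,1-\delta]$. It shows that $\Delta$ has pathwise quadratic covariation $a(y)M\,dy$.

Put $U_p(y)=(4a(y))^p\,\Delta(y)^\top M^p\Delta(y)$, so that $U_0=\mathrm{RV}_n$. The pathwise chain rule for $C^1$ functions (Föllmer 1981) gives

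$$d\langle U_0,U_p\rangle_y=4a(y)\,(4a(y))^p\,\Delta(y)^\top M^{p+1}\Delta(y)\,dy=U_{p+1}(y)\,dy.$$

By induction and continuity, $\mathrm{RV}_n$ determines every $U_p$. For fixed $y$, the vector $\Delta(y)$ is almost surely not orthogonal to the top eigenvector of $M$. Hence $U_p(y)^{1/p}\to4a(y)\|M\|$. The values of $a$ at two points determine $\kappa$ and $\sigma^2/\theta_2$. ∎
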